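# Optimal Coreset Size for Estimating Mean Square Error on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of every function in a $d$-dimensional low-frequency space on a graph can be computed exactly from $d$ weighted vertices. Vahidian, Mirzasoleiman and Cloninger gave a greedy algorithm for such means and proposed using its geometric error bound for the mean square error as well. We determine how well any coreset can perform on this second task. Let $\eta$ bound the ratio between the last frequency inside the space and the first one outside it. We show that the worst-case number of vertices needed for relative error $\varepsilon$ is
$$\Theta\Big(\min\Big\{d^2,\ d+\frac{d\,\eta^2\log^2(e/\eta)}{\varepsilon^2}\Big\}\Big),$$
with absolute constants. The lower bound holds on unweighted graphs of maximum degree three. It shows that the Monte Carlo rate persists up to order $d^2$ samples, however large the spectral gap is. The upper bound holds on every graph and improves the error given by spectral sparsification by a factor of order $\eta\log(e/\eta)$.

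## 1 INTRODUCTION

In semi-supervised learning on a network, a model is judged by its average squared error over all nodes, while labels can be bought for only a few of them. One would like a small weighted set of nodes on which the training loss is close to the full loss. The model is fitted after the nodes are chosen, so the approximation must hold for all candidate models at once.

Vahidian, Mirzasoleiman and Cloninger [1] approach this through numerical integration. Their algorithm greedily minimizes a quadrature bound of Linderman and Steinerberger [2]. For the mean of a low-frequency function, they bound the error by a quantity that decays geometrically in the number $K$ of samples, at a rate depending on the graph. In their Section 6.1 they apply this to the squared difference of two low-frequency functions. The justification is that products of eigenfunctions are mostly of low frequency, as is known on manifolds [3].

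This raises the question of how much the low frequency of $f$ helps in averaging $f^2$. Two extreme cases are understood. If the graph has $d$ components and $f$ is constant on each, then $d$ samples are exact. If $f$ ranges over an arbitrary $d$-dimensional space, the best relative error has order $\sqrt{d/K}$ until $K$ is of order $d^2$ [4, 5].

We give the law between these extremes. When the gap ratio is at most $\eta$, the optimal worst-case error is
$$\Theta\big(\eta\log(e/\eta)\sqrt{d/K}\big)\qquad\text{for } Cd\le K\le d^2/14 .$$
A spectral gap therefore improves the constant, by an amount that includes an unavoidable logarithm, but it does not improve the rate. In this range, no selection rule gives squared errors a geometric guarantee in terms of $d$ and $\eta$.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 describes the hard instances and the matching algorithm. Section 5 states the bounds, and Section 6 tests the algorithm of [1] on a small example. The appendices contain the proofs.

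## 2 RELATED WORK

For means, Carathéodory's theorem gives exact nonnegative rules on $d$ vertices. These are the weighted graphical designs studied in [6]. Greedy constructions appear in [1], which adapts geodesic ascent [7], and more recently in [8].

A coreset for squares is also called an $L_2$ Marcinkiewicz–Zygmund inequality. For bandlimited graph signals, random sampling gives one of size $O(d\log d/\varepsilon^2)$ [9]. Batson, Spielman and Srivastava [4] obtain $O(d/\varepsilon^2)$ for every $d$-dimensional space, and we use the extension of their theorem to matrices of arbitrary rank [10].

The closest lower bound is due to Bartel [5], who shows that order $\min\{d^2,d/\varepsilon^2\}$ is optimal for general spaces. His examples come from the difficulty of sparsifying the complete graph, as do earlier bounds in [4, 11]. Our Lemma 5 is a version of the same obstruction. Those results do not require the space to be a low-frequency eigenspace, and no gap enters them. Our contribution is the dependence on the gap, in both directions.

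As a tool we use the principle that a spectral gap produces clusters, which belongs to the theory of higher-order Cheeger inequalities [12–15]. We need a form for the heat kernel that is linear in $\eta$ and independent of $d$, and we prove it in Appendix B. The proof adds one set at a time, as in [13], and repairs the sets by diffusion and thresholding, as in [16]. Kitaev [17] similarly alternates extension with error reduction to obtain dimension-free bounds for approximate algebras.

## 3 GENERAL FRAMEWORK

Let $G=(V,E)$ have $n$ vertices, symmetric nonnegative adjacency matrix $A$, and degree matrix $D$. As in [1, 2], the lazy walk is
$$P=I+(A-D)/d_{\max}.$$
Order its eigenvalues so that $1=|\lambda_1|\ge|\lambda_2|\ge\cdots$.

**Definition 3.1.** For $0<\lambda<1$, the space $P_\lambda$ is the span of the eigenvectors with $|\lambda_i|>\lambda$. If $d=\dim P_\lambda<n$, its *gap ratio* is
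$$\frac{1-|\lambda_d|}{1-|\lambda_{d+1}|}\in[0,1).$$

The space $P_\lambda$ contains the constants, and a small ratio means a large gap. Throughout, $\eta\in(0,1)$ is an upper bound on the gap ratio, and
$$\tau=\eta\log(e/\eta).$$
Norms without subscripts are Euclidean norms or operator norms.

### 3.1 PROBLEM DEFINITION

A coreset of size $K$ is a vector $w\in\mathbb R^V$ with at most $K$ nonzero entries. Its error is
$$\operatorname{err}(w)=\sup_{0\ne f\in P_\lambda}\frac{\big|\sum_v w_vf(v)^2-\frac1n\sum_v f(v)^2\big|}{\frac1n\sum_v f(v)^2}.$$
Taking $f=h_\theta-h$ shows that this is the worst relative generalization error over targets $h$ and models $h_\theta$ in $P_\lambda$, which is the setting of [1]. The same bound covers vector-valued outputs, by summing over coordinates.

Two facts are immediate. If $K<d$, some nonzero $f\in P_\lambda$ vanishes on the coreset, so $\operatorname{err}(w)\ge1$. Also, the quadratic forms on $P_\lambda$ make up a space of dimension $d(d+1)/2$. Carathéodory's theorem for cones therefore gives an exact nonnegative coreset of that size.

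## 4 CONSTRUCTIONS

### 4.1 THE HARD INSTANCES

The graphs are built from a continuous-time Markov chain. Put
$$m=\lceil\log_2(5/\eta)\rceil\ge3,\qquad b_p=\frac{2^{p-m}}3,\qquad a_p=1-b_p,\qquad \nu=\frac{b_0}{a_0}=\frac1{3\cdot2^m-1}.$$
The states are the triples $(i,j,p)\in[d]\times[d]\times\{0,\dots,m\}$, and each has mass $\pi_p=2^{m-p}$. One can picture $(i,j,p)$ as a point of cluster $i$ that lies $p$ steps along a narrowing corridor toward cluster $j$. There are three kinds of move.

1. The level $p$ increases by one at rate $1$ if $p<m$, and decreases by one at rate $2$ if $p>0$. The state $(i,j,m)$ moves to $(j,i,m)$ at rate $1$.
2. The index $j$ is resampled uniformly from $[d]$ at rate $\nu+\mathbf 1[p=0]$.
3. The index $i$ is resampled uniformly from $[d]$ at rate $\nu\,\mathbf 1[p>0]$.

The chain is reversible with respect to $\pi$. The resampling rates are chosen so that its low-frequency space consists exactly of the functions
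$$F_x(i,j,p)=a_px_i+b_px_j,\qquad x\in\mathbb R^d. \tag{1}$$

### 4.2 THE SAMPLING ALGORITHM

The algorithm integrates a piecewise constant approximation of $f^2$ exactly, so that only the remainder incurs sampling error. It uses the following known result.

**Sparsification theorem** ([10, Theorem 3]). *Let $(B_v)$ be finitely many positive semidefinite $N\times N$ matrices, and let $0<\xi<1$. A deterministic polynomial-time algorithm finds $y\ge0$ with $O(N/\xi^2)$ nonzero entries such that*
$$\sum_v B_v\preceq\sum_v y_vB_v\preceq(1+\xi)\sum_v B_v .$$

**Algorithm 1.** Let $\xi$ be a sufficiently large constant times $\sqrt{d/K}$, and let $\eta_0$ be a small absolute constant.

1. If $\eta>\eta_0$, sparsify the forms $f\mapsto f(v)^2$ on $P_\lambda$ and return $y/n$.
2. Otherwise, find the disjoint sets $U_1,\dots,U_d$ of Lemma 8.
3. Compute the remainders $r_v$ and their majorants $R_v$, which are the $d\times d$ matrices of the forms in (6).
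4. Sparsify the matrices $B_v=R_v\oplus(R_v+r_v)\oplus\operatorname{diag}(\mathbf 1[v\in U_i])_{i\le d}$ to obtain $y$.
5. Rescale $y$ on each $U_i$ so that its sum there is $|U_i|$. Call the result $z$, and return $w=z/n$.

Given the eigendecomposition of $P$, the number of arithmetic operations is polynomial in $n$ and $\log(1/\eta)$.

## 5 THEORETICAL ASPECTS

**Theorem 1 (lower bound).** *Let $d\ge2$ and $0<\eta<1$. For each statement below, there are a connected simple unweighted graph and a threshold $\lambda$, with $\dim P_\lambda=d$ and gap ratio at most $\eta$, for which it holds.*

*(a) Every coreset of size $K<d(d-1)/2$, even one with signed weights, satisfies*
$$\operatorname{err}(w)\ge\frac{\tau}{45}\Big(1+\sqrt{\frac{sd}{d^2-s}}\Big)^{-1},\qquad s=d+2K.$$

*(b) The maximum degree is three, and every nonnegative coreset of size $K$ with $d\le K\le d^2/14$ satisfies*
$$\operatorname{err}(w)\ge\frac{\tau}{220}\sqrt{\frac dK}.$$

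The proof, in Appendix A, rests on two observations. By (1), a sample couples only two coordinates of $x$, whereas the true mean of $F_x^2$ couples all pairs. Moreover, along a corridor the mass halves at each step while $b_p$ doubles. Each of the roughly $\log(1/\eta)$ levels therefore contributes order $\eta$ to the coupling, which accounts for the logarithm.

**Theorem 2 (upper bound).** *There is an absolute constant $C$ with the following property. For every weighted graph with $\dim P_\lambda=d$ and gap ratio at most $\eta$, and every $K\ge Cd$, Algorithm 1 returns a nonnegative coreset of size $K$ with*
$$\operatorname{err}(w)\le C\tau\sqrt{d/K}.$$

Appendix C gives the proof. A function $f\in P_\lambda$ is within relative distance $O(\sqrt\eta)$ of a piecewise constant function $u$, so Cauchy–Schwarz would bound $f^2-u^2$ only by $O(\sqrt\eta)$. We instead run the heat flow for time about $\log(1/\eta)$ and charge the difference to walks that change cluster. Their total weight is $O(\tau)$.

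Together, the two theorems determine the coreset size for all parameter values.

**Corollary 3.** *Let $d\ge2$, $0<\eta<1$ and $0<\varepsilon<1$. Consider the least $K$ such that every graph with $\dim P_\lambda=d$ and gap ratio at most $\eta$ has a nonnegative coreset of size $K$ and error at most $\varepsilon$. Then*
$$K=\Theta\big(\min\{d^2,\ d+d\tau^2/\varepsilon^2\}\big).$$
*The same holds within the class of unweighted graphs of maximum degree three.*

*Proof.* The upper bound follows from Theorem 2 and the exact rule of Section 3.1. On the graph of Theorem 1(b), error at most $\varepsilon$ forces $K\ge d$. It then forces either $K>d^2/14$ or $K\ge d\tau^2/(220\varepsilon)^2$. ∎

## 6 AN EXAMPLE

A coreset that is perfect for the objective of [1] can fail completely on squares. Take two cliques $V_1,V_2$ of size $k\ge3$ and one further vertex $c$, so that $n=2k+1$. Give each clique edge the weight $(1-1/n)/(k-1)$, and join $c$ to every other vertex with weight $1/n$.

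The eigenvalues of $P$ are $1$, $1-1/n$, $0$ and $-(1-1/n)/(k-1)$. The space $P_{1/2}$ is spanned by $\mathbf 1$ and $f=\mathbf 1_{V_1}-\mathbf 1_{V_2}$. Since $P\delta_c=\mathbf 1/n$, the equal-cost algorithm of [1] selects $c$ first, and its objective drops to zero. All means in $P_{1/2}$ are then exact.

However, $f(c)=0$, so the estimated mean square of $f$ is $0$ while the true value is $1-1/n$. Here $f^2=\mathbf 1-\delta_c$ is almost entirely of low frequency. That property alone is therefore not enough to transfer a guarantee from means to squares.

## 7 DISCUSSION AND CONCLUSIONS

The two tasks considered in [1] have different sample complexities. Exact means need at most $d$ vertices. Exact mean square errors can need $d(d-1)/2$, even with an arbitrarily large gap, and Corollary 3 gives the whole trade-off for approximate ones. This does not conflict with the bound of [1] for means, or with convergence on a fixed graph as $K\to\infty$.

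Our bounds use only the gap at the edge of $P_\lambda$. We leave open whether Theorem 2 remains true when $\lambda_{d+1}$ is replaced by $\lambda_{\lfloor cK\rfloor}$, for a small constant $c$. That would give an improvement for graphs whose frequencies grow gradually.

## A Proof of Theorem 1

Let $q(u,v)$ be the rate from $u$ to $v\neq u$ in the chain of Section 4.1, and put
$$\mathcal LF(u)=\sum_vq(u,v)\big(F(u)-F(v)\big).$$
This operator is self-adjoint for the masses $\pi$, and
$$\langle F,\mathcal LF\rangle_\pi=\sum_{\{u,v\}}\pi(u)q(u,v)\big(F(u)-F(v)\big)^2 .$$

**Lemma 4.** *The eigenfunctions for the $d$ smallest eigenvalues of $\mathcal L$ span $\{F_x:x\in\mathbb R^d\}$. The ratio of the $d$th eigenvalue to the next is less than $\eta$. The $\pi$-weighted average of $F_x^2$ is $x^T\Gamma x/d$, where*
$$\Gamma=(1-\rho)I+\frac\rho dJ,\qquad \frac{\tau}{45}\le\rho\le\frac12,$$
*and $J$ is the all-ones matrix.*

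*Proof.* The map $x\mapsto F_x$ is injective because $F_x(i,i,p)=x_i$. It sends $\mathbf 1$ to the constant function.

Suppose $\sum_i x_i=0$, and write $F_x=x_i+b_p(x_j-x_i)$. For $0<p<m$, moves of the first kind contribute
$$\big[(b_p-b_{p+1})+2(b_p-b_{p-1})\big](x_j-x_i)=0$$
to $\mathcal LF_x$. The same holds at $p=m$, since $F_x(j,i,m)=x_i+2b_m(x_j-x_i)$. For $p>0$, resampling contributes $\nu b_px_j+\nu a_px_i=\nu F_x$. At $p=0$ the total is
$$-b_0(x_j-x_i)+(1+\nu)b_0x_j=\nu(a_0x_i+b_0x_j).$$
Hence $\mathcal LF_x=\nu F_x$.

To bound the next eigenvalue, let $F$ satisfy the $d$ conditions $\sum_jF(i,j,0)=0$. Put $\delta_{ij0}=F(i,j,0)$, and put $\delta_{ijp}=F(i,j,p)-F(i,j,p-1)$ for $p>0$. Keeping only the level changes and the resampling at level $0$ gives
$$\langle F,\mathcal LF\rangle_\pi\ge\sum_{i,j,p}\pi_p\delta_{ijp}^2 .$$
On the other hand,
$$\sqrt{\pi_p}\,F(i,j,p)=\sum_{l\le p}2^{-(p-l)/2}\sqrt{\pi_l}\,\delta_{ijl}.$$
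Young's convolution inequality yields
$$\|F\|_\pi^2\le(1-2^{-1/2})^{-2}\langle F,\mathcal LF\rangle_\pi\le12\langle F,\mathcal LF\rangle_\pi .$$
By the min–max principle, the $(d+1)$st eigenvalue is at least $1/12>\nu$. This identifies the first $d$ eigenfunctions and bounds the ratio by $12\nu<5\cdot2^{-m}\le\eta$.

Finally, averaging $F_x^2$ over $i,j,p$ gives the stated $\Gamma$, with
$$\rho=\frac{\sum_p2\pi_pa_pb_p}{\sum_p\pi_p}\le\frac12.$$
We have $\pi_pb_p=1/3$, $a_p\ge2/3$ and $\sum_p\pi_p<2^{m+1}$, so $\rho\ge\frac29(m+1)2^{-m}$. The bound $\rho\ge\tau/45$ follows from $2^{-m}>\eta/10$ and $m+1\ge\log(e/\eta)$. ∎

**Lemma 5.** *Let $s$ be an integer with $d\le s<d^2$. If a $d\times d$ matrix $M$ has at most $s-d$ nonzero off-diagonal entries, then*
$$\|M-\Gamma\|\ge\rho\Big(1+\sqrt{\frac{sd}{d^2-s}}\Big)^{-1}.$$

*Proof.* Let the $0/1$ matrix $Z$ mark exactly $z=d^2-s$ off-diagonal zeros of $M$. Write $Z=(z/d^2)J+Z'$, so that $\|Z'\|_F^2=zs/d^2$. For $\Delta=\Gamma-M$ we have $|\langle\Delta,J\rangle|\le d\|\Delta\|$ and $\|\Delta\|_F\le\sqrt d\,\|\Delta\|$. Thus
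$$\frac{\rho z}d=\langle\Delta,Z\rangle\le\|\Delta\|\Big(\frac zd+\sqrt{\frac{zs}d}\Big).$$
Dividing by $z/d$ gives the claim. ∎

**Proof of part (a).** The rates are rational. Fix a positive integer $k$ for which all the numbers $kq(u,v)$ are integers, and let $N$ be large. Replace each state $u$ by a clique $C_u$ on $N\pi(u)$ vertices.

Join $C_u$ to $C_v$ by a simple bipartite graph with degree $kq(u,v)$ on $C_u$ and degree $kq(v,u)$ on $C_v$. By reversibility the two edge counts agree. Such a graph is obtained by letting the vertices of $C_u$ take, in turn, consecutive neighbors in a cyclic ordering of $C_v$. Call the resulting graph $G_0$.

Its Laplacian $D-A$ acts as $k\mathcal L$ on functions that are constant on each clique. On the orthogonal complement, its eigenvalues are at least $N$. Also $\|D-A\|\le2^mN+O(1)$ and $d_{\max}\ge2^mN-1$. So, as $N\to\infty$, the least eigenvalue of $P$ is at least $-o(1)$, while the $d+1$ largest come from $\mathcal L$ and tend to $1$.

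Fix a large $N$ and choose $\lambda$ between $\lambda_{d+1}$ and $\lambda_d$. By Lemma 4, the gap ratio is less than $\eta$, and $P_\lambda$ consists of the lifts of the $F_x$. The graph is connected because its Laplacian has a simple zero eigenvalue.

Evaluation at a vertex $v$ has the form $x\mapsto\langle c_v,x\rangle$, where $c_v$ is a probability vector with at most two nonzero entries. Hence $M=d\sum_vw_vc_vc_v^T$ has at most $2K$ nonzero off-diagonal entries. Since $\Gamma\preceq I$, we have $\|M-\Gamma\|\le\operatorname{err}(w)$. Lemma 5 with $s=d+2K$ completes the proof. ∎

**Proof of part (b).** We use a discrete form of the classical construction with large pieces joined by thin necks (compare [18]). The graph $G_0$ is now fixed, and all asymptotic notation refers to $r\to\infty$.

*The graph.* Take a complete binary tree of depth $r$ and subdivide every edge once. It has $N_r\ge2^r$ vertices and diameter $4r$. Replace each vertex of $G_0$ by a copy of this tree. Replace each edge by a path of length $r^2$ between leaves of the corresponding trees, using each leaf at most once.

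The resulting graph $G_r$ is connected and has maximum degree three. The degrees at the ends of any edge sum to at most $5$. The largest such sum bounds the Laplacian spectrum [19], so $P\succeq-\frac23I$.

*Its low eigenvectors.* On $G_r$, use the norm and energy
$$\|f\|_r^2=N_r^{-1}\sum_vf(v)^2,\qquad \mathcal D_r(f)=r^2\sum_{uv\in E(G_r)}\big(f(u)-f(v)\big)^2 .$$
Let $\theta_j^{(r)}$ be the corresponding eigenvalues in increasing order. They are $N_rr^2$ times the Laplacian eigenvalues of $G_r$. Let $\theta_j$ and $\mathcal D$ be the Laplacian eigenvalues and energy of $G_0$.

For a function $g$ on $G_0$, let $\tilde g$ equal $g(u)$ on the tree of $u$ and be linear along the paths. Then $\mathcal D_r(\tilde g)=\mathcal D(g)$ and $\|\tilde g\|_r\ge\|g\|$. Therefore $\theta_j^{(r)}\le\theta_j$.

Let $f_1,\dots,f_{d+1}$ be the first orthonormal eigenvectors on $G_r$. Their energies are bounded. By Cauchy–Schwarz, each varies by $O(r^{-1/2})$ on a tree and by $O(1)$ on a path. Having norm one, they are uniformly bounded. The eigenvalue equation then makes their second differences along a path $O(1/(N_rr^2))$, so they are within $O(r^2/N_r)$ of linear there.

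Along a subsequence, we therefore have $\theta_j^{(r)}\to\theta_j'\le\theta_j$ and $\|f_j-\tilde g_j\|_\infty\to0$, for some functions $g_j$ on $G_0$. The paths have only $O(r^2)$ vertices, so the $g_j$ are orthonormal. For any $g$, the sum defining $\mathcal D_r(f_j,\tilde g)$ telescopes on each path and tends to $\mathcal D(g_j,g)$. Passing to the limit in the eigenvalue equation gives
$$\mathcal D(g_j,g)=\theta_j'\langle g_j,g\rangle .$$
Thus the $g_j$ are orthonormal eigenvectors of $G_0$, which forces $\theta_j'=\theta_j$ for $j\le d+1$. For large $r$ in the subsequence, we can consequently choose $\lambda$ so that $\dim P_\lambda=d$ and the gap ratio is less than $\eta$.

*The error.* The functions $g_1,\dots,g_d$ span the lifts of the $F_x$. Sending $g_j$ to $f_j$ therefore parametrizes $P_\lambda$ by $x\in\mathbb R^d$. In these coordinates the mean square is $x^T\Gamma_rx/d$, with $\Gamma_r\to\Gamma$.

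Two states joined by a move involve at most three indices in total. So every evaluation vector $c_v$ of $G_r$ is within $o(1)$, uniformly in $v$, of a probability vector with at most three nonzero entries.

Let $w\ge0$ have size $K$. We may assume $\operatorname{err}(w)\le1$, and then the constant function gives $\sum_vw_v\le2$. Uniformly in $w$, the matrix $M=d\sum_vw_vc_vc_v^T$ is thus within $o(1)$ of a matrix with at most $6K$ nonzero off-diagonal entries. Apply Lemma 5 with $s=d+6K\le7K\le d^2/2$ to get
$$(1+o(1))\operatorname{err}(w)\ge\|M-\Gamma_r\|\ge\frac{\tau}{45(1+\sqrt{14})}\sqrt{\frac dK}-o(1).$$
Since $45(1+\sqrt{14})<220$ and $K$ takes finitely many values, one large $r$ works for all of them. ∎

## B Auxiliary Lemmas

Let $G$ be any graph with gap ratio at most $\eta$, and put $\gamma=2\eta$. In this appendix $\gamma$ is below a sufficiently small absolute constant, and all implied constants are absolute. Define
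$$L=\frac{I-P^2}{1-\lambda_{d+1}^2},\qquad H_t=e^{-tL}.$$
Each $H_t$ is symmetric, has nonnegative entries, and has row sums one. The eigenvalues of $L$ lie in $[0,\gamma]$ on $P_\lambda$ and are at least $1$ on its orthogonal complement.

Let $\Pi$ be the orthogonal projection onto $P_\lambda$, and set
$$\mathcal E(f)=\langle f,(I-H_1)f\rangle=\sum_{\{x,y\}}H_1(x,y)\big(f(x)-f(y)\big)^2.$$
Write $Q(U)=\mathcal E(\mathbf 1_U)$ and $\phi(U)=Q(U)/|U|$. The cut function $Q$ satisfies $Q(U)\le|U|$, and both $Q(U\cup B)$ and $Q(U\setminus B)$ are at most $Q(U)+Q(B)$. The spectral theorem gives
$$\mathcal E(\Pi f)\le\gamma\|f\|^2,\qquad\|(I-\Pi)f\|^2\le2\mathcal E(f). \tag{2}$$

**Lemma 6 (repairing sets).** *If there are $k$ disjoint nonempty sets with $\phi\le q\le1/100$, then there are $k$ disjoint nonempty sets with $\phi\le q/2+4200\gamma$.*

*Proof.* For each given set $U$, put $h=H_{10}\mathbf 1_U$. We replace $U$ by $U_\theta=\{h>\theta\}$ for some $\theta\in(1/2,3/4)$. The $k$ functions $h$ are nonnegative and sum to at most one, so the new sets are disjoint.

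Splitting $\mathbf 1_U$ into its components in $P_\lambda$ and $P_\lambda^\perp$, and using (2), gives
$$\alpha:=\mathcal E(h)\le(\gamma+e^{-20}q)|U|,$$
$$\beta:=\|h-\mathbf 1_U\|^2\le(100\gamma^2+2q)|U|\le(\gamma+2q)|U|.$$
In particular, $|U\setminus U_\theta|\le16\beta\le|U|/2$.

Choose $\theta$ uniformly. A pair $\{x,y\}$ is separated with probability at most $4|h(x)-h(y)|$. The pairs with $|h(x)-h(y)|\ge1/8$ therefore contribute at most $32\alpha$ to $\mathbb E\,Q(U_\theta)$.

Any other pair that can be separated lies inside $\{3/8<h<7/8\}$. This set has at most $64\beta$ points, so the pairs inside it have total $H_1$-weight at most $32\beta$. By Cauchy–Schwarz, they contribute at most
$$4\sqrt{32\alpha\beta}\le2048\alpha+\beta/16.$$
Hence some $\theta$ satisfies
$$Q(U_\theta)\le2080\alpha+\beta/16\le(2100\gamma+q/4)|U|.$$
Dividing by $|U_\theta|\ge|U|/2$ finishes the proof. ∎

**Lemma 7 (adding a set).** *Let $0\le k<d$, and let $U_1,\dots,U_k$ be disjoint nonempty sets with $\phi(U_i)\le10^4\gamma$. Then there are $k+1$ disjoint nonempty sets with $\phi=O(\sqrt\gamma)$.*

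*Proof.* We first find a set with small boundary that is far from every union of the $U_i$. For $B\subseteq V$, put
$$m_i(B)=\min\{|U_i\cap B|,|U_i\setminus B|\},\qquad \Delta(B)=\Big|B\setminus\bigcup_iU_i\Big|+\sum_im_i(B).$$
Note that $\Delta(B)\le|B|$.

As $k<d$, some unit vector $f\in P_\lambda$ sums to zero on every $U_i$. Let $g=f|f|$. Put $B_s=\{g>s\}$ for $s>0$ and $B_s=\{g<s\}$ for $s<0$, so that $\int|B_s|\,ds=1$. For real $a,b$,
$$\tfrac12(a-b)^2\le\big|a|a|-b|b|\big|\le|a-b|\,(|a|+|b|). \tag{3}$$
The upper bound in (3), Cauchy–Schwarz and (2) give
$$\int Q(B_s)\,ds=\sum_{\{x,y\}}H_1(x,y)|g(x)-g(y)|\le\sqrt{2\gamma}.$$
If $b$ is a median of $f$ on $U_i$, the lower bound in (3) and the zero-sum condition give
$$\int m_i(B_s)\,ds=\sum_{x\in U_i}\big|g(x)-b|b|\big|\ge\frac12\sum_{x\in U_i}(f(x)-b)^2\ge\frac12\sum_{x\in U_i}f(x)^2 .$$
Each $x\notin\bigcup_i U_i$ contributes $f(x)^2$ to $\int\Delta(B_s)\,ds$. Hence this integral is at least $1/2$, and some nonempty $B=B_s$ satisfies
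$$\Delta(B)\ge\frac{|B|}4+\frac{Q(B)}{4\sqrt{2\gamma}}.$$
In particular, $\Delta(B)\ge|B|/4$ and $Q(B)\le5\sqrt\gamma\,|B|$.

Let $\mathcal I=\{i:|U_i\cap B|\ge\sqrt\gamma\,|U_i|\}$ and $B'=B\setminus\bigcup_{i\in\mathcal I}U_i$. Since $\sum_{i\in\mathcal I}|U_i|\le|B|/\sqrt\gamma$, we have
$$Q(B)+\sum_{i\in\mathcal I}Q(U_i)=O(\sqrt\gamma)\,|B|. \tag{4}$$
Also $|B'|+\sum_{i\in\mathcal I}m_i(B)\ge\Delta(B)\ge|B|/4$, which leaves two cases.

*Case 1: $|B'|\ge|B|/8$.* Take $B'$, the sets $U_i$ for $i\in\mathcal I$, and the sets $U_i\setminus B$ for $i\notin\mathcal I$. These are disjoint, and (4) gives $\phi(B')=O(\sqrt\gamma)$. For $i\notin\mathcal I$, we have $|U_i\setminus B|\ge|U_i|/2$ and
$$Q(U_i\setminus B)\le Q(U_i)+|U_i\cap B|=O(\sqrt\gamma)\,|U_i|.$$

*Case 2: $\sum_{i\in\mathcal I}m_i(B)\ge|B|/8$.* Let $Q_i$ be the $H_1$-weight between $U_i\cap B$ and $U_i\setminus B$. Then $\sum_iQ_i\le Q(B)$. By (4), some $i\in\mathcal I$ has $m_i(B)>0$ and
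$$Q(U_i)+Q_i=O(\sqrt\gamma)\,m_i(B).$$
Replace $U_i$ by $U_i\cap B$ and $U_i\setminus B$. Each part has size at least $m_i(B)$ and cut value at most $Q(U_i)+Q_i$. ∎

**Lemma 8.** *There are disjoint nonempty sets $U_1,\dots,U_d$ with $\phi(U_i)\le10^4\gamma$ for all $i$.*

*Proof.* Start from the empty family. Given $k<d$ such sets, Lemma 7 produces $k+1$ sets with $\phi\le1/100$, because $\gamma$ is small. The map $q\mapsto q/2+4200\gamma$ is a contraction with fixed point $8400\gamma<1/100$. So $O(\log(1/\gamma))$ applications of Lemma 6 restore the bound $10^4\gamma$. Repeat until $k=d$. ∎

## C Proof of Theorem 2

The condition $K\ge Cd$ lets us choose $\xi=\Theta(\sqrt{d/K})$, with $\xi<1$, so that the sparsifier returns at most $K$ vertices. If $\eta>\eta_0$, then $\tau$ is bounded below by an absolute constant, and Step 1 has error at most $\xi$. We may therefore assume that $\gamma=2\eta$ is small.

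**Coordinates on $P_\lambda$.** Take the sets of Lemma 8. Let $U_0$ contain the remaining vertices, and let $Y$ be the span of $\mathbf 1_{U_1},\dots,\mathbf 1_{U_d}$. Write $x\not\sim v$ when $x$ and $v$ lie in different members of $U_0,\dots,U_d$. For $u=\sum_{i=1}^dc_i\mathbf 1_{U_i}$ and $t\ge1$, define
$$Z_v^t(u)=\sum_{x\not\sim v}H_t(v,x)\big(u(v)^2+u(x)^2\big).$$
Since $I-H_t\preceq t(I-H_1)$,
$$\sum_vZ_v^t(u)=2\sum_{i=1}^dc_i^2\langle\mathbf 1_{U_i},(I-H_t)\mathbf 1_{U_i}\rangle\le2\cdot10^4\,t\gamma\|u\|^2. \tag{5}$$
We also have $\mathcal E(u)\le\sum_vZ^1_v(u)$. For small $\gamma$, (2) and (5) therefore give $\|(I-\Pi)u\|^2\le\|u\|^2/2$. So $\Pi$ is injective on $Y$. The dimensions agree, and hence every $f\in P_\lambda$ equals $\Pi u$ for a unique $u\in Y$, with $\|u\|^2\le2\|f\|^2$.

**A majorant for the remainder.** Set $t=\log(1/\gamma)$ and $\sigma=t\gamma$. Then $\sigma\le\min\{1,2\tau\}$, and
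$$\|\Pi-H_t\|\le\max\{t\gamma,e^{-t}\}=\sigma.$$
Write $h=H_tu$ and $g=\Pi u-h$, so that $\|h\|\le\|u\|$ and $\|g\|\le\sigma\|u\|$. Define quadratic forms on $Y$ by
$$r_v(u)=(\Pi u)(v)^2-u(v)^2,\qquad R_v(u)=5Z_v^t(u)+\sigma h(v)^2+\frac2\sigma g(v)^2. \tag{6}$$

We claim that $|r_v(u)|\le R_v(u)$. Put
$$\delta=h(v)-u(v)=\sum_{x\not\sim v}H_t(v,x)\big(u(x)-u(v)\big).$$
Jensen's inequality gives $\delta^2\le2Z_v^t(u)$. The inequality $2|ab|\le a^2+b^2$ gives $|2u(v)\delta|\le3Z_v^t(u)$. Together these yield
$$|h(v)^2-u(v)^2|\le5Z_v^t(u).$$
Furthermore,
$$|(\Pi u)(v)^2-h(v)^2|\le2|h(v)g(v)|+g(v)^2\le\sigma h(v)^2+\frac2\sigma g(v)^2,$$
which proves the claim. Summing over $v$ and using (5), we obtain
$$\sum_vR_v(u)\le(10^5+3)\,\sigma\|u\|^2=O(\tau)\,\|f\|^2. \tag{7}$$

**Sampling.** By the claim, the $3d\times3d$ matrices $B_v$ of Step 4 are positive semidefinite, so the sparsification theorem applies. Their first two blocks give
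$$\Big|\sum_v(y_v-1)r_v(u)\Big|\le3\xi\sum_vR_v(u),\qquad\sum_vy_vR_v(u)\le2\sum_vR_v(u).$$
The third block gives $|U_i|\le\sum_{v\in U_i}y_v\le(1+\xi)|U_i|$ for $1\le i\le d$. The rescaled weights of Step 5 therefore satisfy $|z_v-y_v|\le\xi y_v$.

The function $u$ is constant on each $U_i$ and vanishes on $U_0$, so $\sum_vz_vu(v)^2=\|u\|^2$ exactly. Only the remainder contributes to the error:
$$\Big|\sum_v(z_v-1)f(v)^2\Big|=\Big|\sum_v(z_v-1)r_v(u)\Big|\le5\xi\sum_vR_v(u).$$
By (7), the right side is $O(\xi\tau)\|f\|^2$ for every $f\in P_\lambda$. With $w=z/n$, this gives $\operatorname{err}(w)=O(\tau\sqrt{d/K})$. ∎
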